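# A Necessary and Sufficient Semistrong Condition for a Perturbed Program to Have Finitely Many Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does every $C^2$-small perturbation of a nonlinear program have finitely many local minima near a given feasible point? For $C^2$ programs with no more equality constraints than variables, we prove that this happens if and only if a second-order condition holds for the Fritz John multipliers. No constraint qualification is needed. The local minima then lie on at most $4\binom{k}{\lfloor k/2\rfloor}$ branches, Hölder continuous with exponent $1/2$, where $k$ is at most the number of binding inequalities. Over all feasible points satisfying the condition, the exponent is optimal and the count is optimal within a factor 8. At a local solution with linearly independent binding gradients, the condition reduces to the semistrong condition of Bonnans.

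**Key Words.** Nonconvex programming, perturbation analysis, Fritz John multipliers, second-order conditions, number of local minima.

## 1. Introduction

With each $C^2$-mapping $h=(h_0,\dots,h_p):R^n\to R^{p+1}$, we associate the program

$$P(h):\qquad \min h_0(x),\quad\text{s.t. } h_i(x)=0,\ i\in E,\qquad h_i(x)\le 0,\ i=m+1,\dots,p,$$

where $E=\{1,\dots,m\}$. **We assume throughout that $m\le n$.** We fix reference data $g$ and a feasible point $x^0$ of $P(g)$. The study being local, we discard the nonbinding constraints and shift $g_0$, so that $g(x^0)=0$.

Let $\|\cdot\|_0$ and $\|\cdot\|_2$ be the uniform norm and the $C^2$-norm on the closed unit ball $B$ centered at $x^0$. For $\delta>0$ and $0<\alpha<1$, put

$$U_\delta=\{h;\ \|h-g\|_2<\delta\},\qquad X_\alpha(h)=\{x;\ x\text{ is a local solution of }P(h),\ |x-x^0|<\alpha\}.$$

A *smooth family* is a family $g^\epsilon$, $\epsilon\in R$, with $g^0=g$, such that $g^\epsilon(x)$ and its derivative in $x$ are $C^1$ in $(x,\epsilon)$.

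For $\lambda\in R^{p+1}$, write

$$\lambda\cdot h=\sum_{i=0}^p\lambda_ih_i,\qquad H(\lambda)=\nabla^2(\lambda\cdot g)(x^0).$$

We call $\lambda$ a *relation* if $\nabla(\lambda\cdot g)(x^0)=0$. A (Fritz John) *multiplier* is a nonzero relation with $\lambda_i\ge0$ for $i\notin E$. For $I\subset\{0,\dots,p\}$, let $\Lambda(I)$ be the set of multipliers supported in $I$, and $r(I)$ the dimension of the space of relations supported in $I$. Set $I^+=I\cup\{0\}$ and

$$T(I)=\{d;\ \nabla g_i(x^0)'d=0,\ i\in I\},\qquad\text{so that}\quad \dim T(I)=n-|I|+r(I).\tag{1}$$

Finally, let

$$I_0=\{i>m;\ \lambda_i=0\text{ for some multiplier }\lambda\},\qquad k=|I_0|.$$

We write $H\ge0$ (resp. $H>0$) on a cone if $d'Hd\ge0$ (resp. $d'Hd>0$) for its nonzero elements $d$.

Suppose first that $x^0$ is a local solution and that

$$\nabla g_1(x^0),\dots,\nabla g_p(x^0)\quad\text{are linearly independent.}\tag{2}$$

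The multiplier $\lambda$ is then unique up to scaling. The *semistrong condition* of Bonnans (Ref. 1) concerns the cones

$$\{d\in T(I_1);\ \nabla g_i(x^0)'d\le0,\ i\in I_2\},\tag{3}$$

where $I_1,I_2$ are disjoint subsets of $\{1,\dots,p\}$ and $I_1\supset\{1,\dots,p\}\setminus I_0$. It requires that $H(\lambda)>0$ on each such cone on which $H(\lambda)\ge0$. The main theorem of Ref. 1 gives the following.

**Theorem 1.1.** Let $x^0$ be a local solution satisfying (2) and the semistrong condition, and let $g^\epsilon$ be a smooth family. For small $\alpha$, and then small $\epsilon\ge0$, the set $X_\alpha(g^\epsilon)$ is finite and nonempty, and it lies on finitely many $C^1$-branches.

Hypothesis (2) can be relaxed to the Mangasarian–Fromovitz condition, which says that every multiplier has $\lambda_0>0$, at the price of a stronger second-order hypothesis. This is due to Kojima (Ref. 2).

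**Theorem 1.2.** Suppose that multipliers exist, that the Mangasarian–Fromovitz condition holds, and that $H(\lambda)>0$ on $T(E\cup\{i>m;\ \lambda_i>0\})$ for every multiplier $\lambda$. Then, for some $\alpha$ and $\delta$, the set $X_\alpha(h)$ is a single point for all $h\in U_\delta$.

In this setting, Gfrerer (Ref. 3) obtained Hölder continuity of the solution with exponent $1/2$. Later characterizations of tilt stability and full stability (Refs. 4, 5) also concern a unique perturbed solution. When uniqueness fails, Refs. 6–8 give existence of perturbed solutions and estimates of their distance to $x^0$, but these estimates do not limit their number.

We characterize finiteness itself, without any constraint qualification. It is not enough to impose the semistrong condition on every multiplier: merely writing a constraint twice can allow a continuum of local minima to appear (Example 4.1). We keep the principle of Ref. 1, that nonnegative second-order quantities should be positive, but apply it to subspaces whose dimension is fixed by the *number* of constraints rather than by their rank.

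**Definition 1.1.** A triple $(I,\lambda,L)$ is *pseudo-optimal* if $E\subset I\subset\{0,\dots,p\}$, $|I|\le n$, $\lambda\in\Lambda(I)$, and $L$ is a subspace of $T(I)$, of dimension $n+1-|I|$, on which $H(\lambda)\ge0$.

**Definition 1.2.** The *generalized semistrong condition* holds at $x^0$ if

$$H(\lambda)>0\text{ on }L,\quad\text{for every pseudo-optimal triple }(I,\lambda,L).\tag{4}$$

The hypotheses of Theorem 1.2 clearly imply (4). At a local solution satisfying (2), condition (4) is the semistrong condition (Remark 2.3).

Our main result, Theorem 3.1, states that (4) holds if and only if $X_\alpha(h)$ is finite for some $\alpha$ and all $h$ near $g$. It also states that $X_\alpha(h)$ is then covered by $4\binom{k}{\lfloor k/2\rfloor}$ Hölder continuous branches. In particular, the hypothesis of Bonnans is necessary for finiteness in his own setting. Without (2), the branches cannot in general be taken $C^1$, or even Lipschitz.

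Two ideas are borrowed from other work. Nonnegativity of the Hessian on subspaces of bounded codimension comes from the necessary conditions of Arutyunov (Ref. 9). Counting solutions through the incomparability of their index sets is familiar for evolutionarily stable strategies (Ref. 10).

Section 2 attaches a certificate to each local solution and derives algebraic consequences of (4). Section 3 compares two certified points and proves the characterization. Section 4 gives examples that show the sharpness of the conclusions.

## 2. Certificates and Some Consequences of the Generalized Semistrong Condition

**Definition 2.1.** Let $x$ be feasible for $P(h)$. A pair $(J,\lambda)$ is a *certificate* of $(h,x)$ if:

(a) $E\subset J\subset\{1,\dots,p\}$, $|J|\le n$, and $h_i(x)=0$ for $i\in J$;

(b) $\lambda$ is a unit vector supported in $J^+$, $\lambda_i\ge0$ for $i\notin E$, and $\nabla(\lambda\cdot h)(x)=0$;

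(c) $\nabla^2(\lambda\cdot h)(x)\ge0$ on some subspace of dimension $n-|J|$ orthogonal to all $\nabla h_i(x)$, $i\in J^+$.

The next proposition is essentially contained in Ref. 9. We include the usual penalty argument.

**Proposition 2.1.** If $x$ is a local solution of $P(h)$, then $(h,x)$ has a certificate.

**Proof.** Let $A\supset E$ be the set of constraints binding at $x$. On a small closed ball centered at $x$, let $z^\nu$ minimize the $C^2$-function

$$h_0(z)+|z-x|^4+\nu\sum_{i\in E}h_i(z)^4+\nu\sum_{i\in A\setminus E}\max(h_i(z),0)^4 .$$

Any limit point $z$ of $z^\nu$, as $\nu\to\infty$, is feasible and satisfies $h_0(z)+|z-x|^4\le h_0(x)$. Hence $z^\nu\to x$.

The unconstrained optimality conditions give vectors $\sigma^\nu$ supported in $A^+$, with $\sigma_0^\nu=1$ and $\sigma^\nu_i\ge0$ for $i\notin E$, such that $\nabla(\sigma^\nu\cdot h)(z^\nu)\to0$ and

$$d'\nabla^2(\sigma^\nu\cdot h)(z^\nu)d\ge-12|z^\nu-x|^2|d|^2$$

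for all $d$ orthogonal to $\nabla h_i(z^\nu)$, $i\in A$. Along a subsequence, $\sigma^\nu/|\sigma^\nu|\to\lambda$, and $(A,\lambda)$ satisfies (b).

Suppose that $|A|\le n$. Choose subspaces $L^\nu$ of dimension $n-|A|$ orthogonal to these gradients; we may assume that $L^\nu\to L$. For bounded $d^\nu\in L^\nu$,

$$\nabla h_0(z^\nu)'d^\nu=\nabla(\sigma^\nu\cdot h)(z^\nu)'d^\nu\to0 .$$

Thus $L$ is also orthogonal to $\nabla h_0(x)$, and $(A,\lambda)$ is a certificate.

Suppose that $|A|>n$. Since (c) is void when $|J|=n$, it suffices to show that, if $(J,\lambda)$ satisfies (b) with $E\subset J$ and $|J|>n$, then an index of $J\setminus E$ can be removed. This is clear if $\lambda_i=0$ for some $i\in J\setminus E$. Otherwise, fix $j\in J\setminus E$, which is possible since $m\le n$. There is $\omega\ne0$ supported in $J^+\setminus\{j\}$ with $\nabla(\omega\cdot h)(x)=0$ and $\omega_0\ge0$. Put

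$$s=\max\{-\omega_i/\lambda_i;\ i\in J\setminus E\}\ge0 .$$

The vector $\omega+s\lambda$ is nonzero, satisfies (b) after normalization, and vanishes at an index of $J\setminus E$. □

**Remark 2.1.** Let $(J,\lambda^\nu)$ be certificates of $(h^\nu,x^\nu)$, with $\|h^\nu-g\|_2\to0$, $x^\nu\to x^0$, and $\lambda^\nu\to\lambda$. Taking a limit of the subspaces in (c), we see that $(J,\lambda)$ is a certificate of $(g,x^0)$. In particular, $\lambda\in\Lambda(J^+)$; and if $|J|<n$, then $(J^+,\lambda,L)$ is pseudo-optimal for some $L$.

**Lemma 2.1.** Assume (4). Let $E\subset I$, $|I|\le n$, and $\lambda,\mu\in\Lambda(I)$.

(i) If $H(\lambda)\ge0$ on a subspace of $T(I)$ of dimension at least $n+1-|I|$, in particular on $T(I)$ itself, then $H(\lambda)>0$ on $T(I)$.

(ii) If $H(\lambda)>0$ on $T(I)$ and the segment $[\lambda,\mu]$ does not contain $0$, then $H(\mu)>0$ on $T(I)$.

(iii) If $|I|=n$, then $v'H(\lambda)v\ne0$ for every nonzero $v\in T(I)$.

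**Proof.** Put $q=n+1-|I|\ge1$. By (1), $\dim T(I)\ge q$. The Grassmannian of $q$-dimensional subspaces of $T(I)$ is connected. Its subset where $H(\lambda)\ge0$ is closed and, by (4), coincides with the open subset where $H(\lambda)>0$. If nonempty, it is therefore the whole Grassmannian. This proves (i).

For (ii), the segment lies in $\Lambda(I)$. By (i), the set of its points $\omega$ with $H(\omega)>0$ on $T(I)$ is both open and closed. Statement (iii) is (4) applied to $L=Rv$. □

**Remark 2.2.** By (1) and Lemma 2.1(i), condition (4) has the following equivalent form: *whenever $E\subset I$, $|I|\le n$, and $\lambda\in\Lambda(I)$, the restriction of $H(\lambda)$ to $T(I)$ is positive definite or has at least $r(I)$ negative eigenvalues.*

**Remark 2.3.** At a local solution satisfying (2), the set $\Lambda(I)$ is nonempty exactly when $I=J^+$ with $\{1,\dots,p\}\setminus I_0\subset J\subset\{1,\dots,p\}$. Then $r(I)=1$ and $T(I)=T(J)$. So (4) is the semistrong condition restricted to $I_2=\emptyset$.

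This restriction loses nothing. Suppose that $H(\lambda)\ge0$ on the cone (3) and that $d'H(\lambda)d=0$ for a nonzero $d$ in it. Let $J=I_1\cup\{i\in I_2;\ \nabla g_i(x^0)'d=0\}$. Then $d$ is a local minimizer of the quadratic form on $T(J)$. The form is thus nonnegative but not positive on $T(J)$, and (4) fails.

Index sets with $n$ elements need separate treatment. For these, $r(J)=\dim T(J)$.

**Definition 2.2.** Let $E\subset J\subset\{1,\dots,p\}$ with $|J|=n$. We call $J$ a *fold* if $r(J)=1$ and $v'H(\omega)v\neq0$, where $v$ spans $T(J)$ and $\omega$ spans the relations supported in $J$.

**Lemma 2.2.** Assume (4). Let $E\subset J\subset\{1,\dots,p\}$ with $|J|=n$, and suppose that $J$ is not a fold. Then $v'H(\lambda)v\ne0$ for all $\lambda\in\Lambda(J^+)$ and all nonzero $v\in T(J)$.

**Proof.** Suppose that $v'H(\lambda)v=0$. By Lemma 2.1(iii), $\lambda\notin\Lambda(J)$. Hence $\lambda_0>0$ and $v\in T(J^+)$.

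There is a nonzero relation $\omega$ supported in $J$ with $v'H(\omega)v=0$. This follows from linearity in $\omega$ if $r(J)\ge2$, and from the hypothesis on $J$ if $r(J)=1$. By Lemma 2.1(iii), $\omega$ is not a multiplier, so $\omega_i<0$ for some $i\in J\setminus E$.

Take the largest $s\ge0$ for which $\mu=\lambda+s\omega$ is a multiplier; note that $\mu_0=\lambda_0>0$. Then $\mu_j=0$ for some $j\in J\setminus E$, and $v'H(\mu)v=0$. This contradicts Lemma 2.1(iii) for $I=J^+\setminus\{j\}$. □

## 3. Branches of Local Minima and the Characterization of Finiteness

We divide certificates into four types, and show that two points whose certificates have the same type and nested index sets must be close. For each $J$ with $|J|=n$, fix $v_J\in T(J)$, nonzero if $T(J)\ne\{0\}$. Let $Dh_J$ be the matrix with rows $\nabla h_i'$, $i\in J$, in increasing order of $i$.

**Definition 3.1.** Let $(J,\lambda)$ be a certificate of $(h,x)$. When $|J|=n$, put $\theta=\det Dh_J(x)$ if $J$ is a fold, and $\theta=v_J'H(\lambda)v_J$ otherwise. The certificate is of

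- type 1, if $|J|<n$ and $H(\lambda)\ge0$ on $T(J)$;
- type 2, if $|J|<n$ and $H(\lambda)$ is not positive definite on $T(J)$;
- type 3, if $|J|=n$ and $\theta\ge0$;
- type 4, if $|J|=n$ and $\theta\le0$.

Here $H$, $T$, and folds always refer to $(g,x^0)$. Each certificate has at least one type, and each type is preserved by the passage to the limit in Remark 2.1.

**Proposition 3.1.** Assume (4). There are $\alpha,\delta,C>0$ with the following property. Let $h,\tilde h\in U_\delta$, $|x-x^0|<\alpha$, and $|y-x^0|<\alpha$. If $(h,x)$ and $(\tilde h,y)$ have certificates of the same type, with respective index sets $J\subset K$, then

$$|x-y|\le C\|h-\tilde h\|_0^{1/2}.\tag{5}$$

**Proof.** Otherwise, there are sequences $h,\tilde h\to g$ in $C^2(B)$ and $x,y\to x^0$, indexed by $\nu$, with certificates $(J,\lambda^\nu)$ and $(K,\mu^\nu)$ of the same type, such that

$$t=|y-x|>0,\qquad \|h-\tilde h\|_0=o(t^2).$$

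We omit the index $\nu$ on $h,\tilde h,x,y,t$. Passing to a subsequence, we may assume that $J\subset K$ and the type are fixed, and that

$$\lambda^\nu\to\lambda\in\Lambda(J^+),\qquad \mu^\nu\to\mu\in\Lambda(K^+),\qquad (y-x)/t\to u,\quad |u|=1.$$

Expanding $h-\tilde h$ between $y$ and $y+tv$, $|v|=1$, and using $\|h-\tilde h\|_2\to0$, we obtain

$$\nabla h_i(y)-\nabla\tilde h_i(y)=o(t)\ \text{ for all } i,\qquad\text{hence}\quad\nabla(\mu^\nu\cdot h)(y)=o(t).\tag{6}$$

Also, uniformly for $s\in[0,1]$,

$$\nabla h_i(x+s(y-x))=\nabla h_i(x)+st\,\nabla^2g_i(x^0)u+o(t).\tag{7}$$

Since $h_i(y)=o(t^2)$ for $i\in K$, we have

$$h_i(y)-h_i(x)=o(t^2),\ i\in J;\qquad h_i(y)-h_i(x)\ge o(t^2),\ i\in K\setminus J.\tag{8}$$

Consequently,

$$u\in T(J),\qquad \nabla g_i(x^0)'u\ge0,\quad i\in K\setminus J.\tag{9}$$

Put $\Delta=h_0(y)-h_0(x)$ and $c=\nabla g_0(x^0)'u=\lim\Delta/t$. Expand $\lambda^\nu\cdot h$ at $x$ and $\mu^\nu\cdot h$ at $y$. By (6)–(8),

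$$\lambda_0^\nu\Delta=\tfrac12t^2\,u'H(\lambda)u+o(t^2),\tag{10a}$$

$$\mu_0^\nu\Delta\le-\tfrac12t^2\,u'H(\mu)u+o(t^2),\tag{10b}$$

with equality in (10b) if $J=K$. Since $\lambda_0^\nu,\mu_0^\nu\ge0$, it follows that

$$u'H(\lambda)u>0\quad\text{implies}\quad c\ge0\ \text{ and }\ u'H(\mu)u\le0.\tag{11}$$

For types 1 and 2, Remark 2.1 and Lemma 2.1(i) give

$$H(\lambda)>0\text{ on }T(J^+),\qquad H(\mu)>0\text{ on }T(K^+),\qquad 0\notin[\lambda,\mu].\tag{12}$$

The last assertion follows from the first two, since $\{0\}\ne T(K^+)\subset T(J^+)$.

*Type 1.* We have $H(\lambda)>0$ on $T(J)$. Indeed, if $\lambda_0>0$, then $T(J)=T(J^+)$; if $\lambda_0=0$, then Lemma 2.1(i) applies with $I=J$. By (11), $c\ge0$ and $u'H(\mu)u\le0$. Let

$$I=\{i\in K^+;\ \nabla g_i(x^0)'u=0\}\supset J .$$

By (9), all terms of the vanishing sums $\sum\lambda_i\nabla g_i(x^0)'u$ and $\sum\mu_i\nabla g_i(x^0)'u$ are nonnegative. Hence $\lambda,\mu\in\Lambda(I)$. Since $|I|\le n$ and $u\in T(I)\subset T(J)$, Lemma 2.1(ii) gives $u'H(\mu)u>0$, a contradiction.

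*Type 2.* The form $H(\mu)$ is positive on $T(K^+)$ but not on $T(K)$. Thus $\nabla g_0(x^0)$ is not in the span of the $\nabla g_i(x^0)$, $i\in K$. It follows that

$$\lambda_0=\mu_0=0,\qquad \dim T(K^+)=n-|K|+r(K)-1 .$$

If $r(K)\ge2$, Lemma 2.1(i), applied with $I=K$ to the subspace $T(K^+)$, would give $H(\mu)>0$ on $T(K)$. Hence $r(K)=1$. The unit vectors $\lambda,\mu$ are therefore collinear, and they are equal by (12). Write $H=H(\lambda)$.

By Lemma 2.1(i) again, there is $e\in T(K)$ with $e'He<0$. Since $e\notin T(K^+)$, we may normalize it by $\nabla g_0(x^0)'e=1$.

If $c=0$, then $u\in T(J^+)$, so $u'Hu>0$, which contradicts (11). Thus $c\ne0$, and (10a) gives

$$\lambda_0^\nu/t\to a\ge0,\qquad u'Hu=2ac .$$

Choose $j\in J$ with $\lambda_j\ne0$. As $r(K)=1$, the gradients $\nabla g_i(x^0)$, $i\in K\setminus\{j\}$, are independent. So there are vectors $e^\nu\to e$ orthogonal to $\nabla h_i(y)$, $i\in K\setminus\{j\}$. Put $\gamma^\nu=\lambda_j^\nu/\mu_j^\nu\to1$. The vector $\lambda^\nu-\gamma^\nu\mu^\nu$ is supported in $K^+\setminus\{j\}$. By (6) and (7),

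$$(\lambda_0^\nu-\gamma^\nu\mu_0^\nu)\,\nabla h_0(y)'e^\nu=\nabla\big((\lambda^\nu-\gamma^\nu\mu^\nu)\cdot h\big)(y)'e^\nu=t\,u'He+o(t).$$

Therefore

$$\mu_0^\nu/t\to b\ge0,\qquad u'He=a-b .$$

Now (10b) yields $(a+b)c\le0$. Since $a,b\ge0$, this implies $bc\le0$. The vector $v=u-ce$ belongs to $T(J^+)$, and

$$v'Hv=2ac-2c(a-b)+c^2e'He=2bc+c^2e'He<0 .$$

This contradicts (12).

*Types 3 and 4, when $J$ is not a fold.* Here $J=K$, and $T(J)\ne\{0\}$ by (9). By Lemma 2.2 and the equality of the types, $v_J'H(\lambda)v_J$ and $v_J'H(\mu)v_J$ are nonzero and have the same sign. Hence $0\notin[\lambda,\mu]$, and $[\lambda,\mu]\subset\Lambda(J^+)$.

Lemma 2.2, applied along this segment, shows that $u'H(\lambda)u$ and $u'H(\mu)u$ are nonzero and have the same sign. For large $\nu$, (10a) gives $\Delta$ this sign, while (10b), now an equality, gives it the opposite sign. This is impossible.

*Types 3 and 4, when $J$ is a fold.* Again $J=K$. Let $W$ have rows $u'\nabla^2g_i(x^0)$, $i\in J$, and put

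$$G=\int_0^1Dh_J(x+s(y-x))\,ds .$$

By (8), $G(y-x)=o(t^2)$. As $G$ is bounded, $\det G=o(t)$. By (6) and (7),

$$Dh_J(x)=G-\tfrac t2W+o(t),\qquad D\tilde h_J(y)=G+\tfrac t2W+o(t).$$

The matrices $G$ converge to $Dg_J(x^0)$, which has rank $n-1$. Its adjugate is $\gamma u\omega_J'$, where $\gamma\ne0$ and $\omega_J=(\omega_i)_{i\in J}$, with $\omega$ as in Definition 2.2. The derivative of the determinant at $Dg_J(x^0)$ in the direction $W$ is thus $\kappa=\gamma\,u'H(\omega)u\ne0$. Consequently,

$$\det Dh_J(x)=-\tfrac12\kappa t+o(t),\qquad \det D\tilde h_J(y)=\tfrac12\kappa t+o(t).$$

For large $\nu$, these numbers are nonzero and of opposite signs, contrary to the equality of the types. □

We turn to the converse. From now on, $\varphi$ is a $C^\infty$-function on $R^n$, equal to 1 near the origin, with compact support in the open unit ball.

**Proposition 3.2.** If (4) fails, then for every $\delta>0$ there is $h\in U_\delta$, equal to $g$ outside $B$, such that $P(h)$ has a sequence of distinct strict local solutions converging to $x^0$.

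**Proof.** Take $x^0=0$. Let $(I,\lambda,L)$ be pseudo-optimal, and let $u\in L$ be a unit vector with $u'H(\lambda)u=0$. Choose $j\in I$ with $\lambda_j\ne0$, and put $K=I\setminus\{j\}$. Then $\dim L^\perp=|K|$, and $\nabla g_i(0)\in L^\perp$ for $i\in K$.

For $i\in K$, obtain $h_i$ by adding to $g_i$ an arbitrarily small linear function, so that the $\nabla h_i(0)$ form a basis of $L^\perp$. Take a small $\eta>0$. For the constraints $i\notin I$, which are all inequalities, set $h_i=g_i-\eta$. If $0\notin I$, set $h_0=g_0$. It remains to define $h_j$.

Let $\Pi$ be the orthogonal projection on $L$. The map

$$x\mapsto(w,z)=\big(\Pi x,(h_i(x))_{i\in K}\big)$$

has a local $C^2$-inverse $\chi$, and the derivative of $\chi(\cdot,0)$ at $0$ is the inclusion of $L$ in $R^n$. Define on $L$

$$\psi(w)=\tfrac12w'H(\lambda)w+|w-(u'w)u|^4+\sigma(u'w),$$

where $\sigma(s)=\exp(-1/s^2)\sin^2(\pi/s)$ and $\sigma(0)=0$. The function $\psi$ is smooth and nonnegative. Its zeros are $0$ and $\pm u/l$, $l=1,2,\dots$.

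Since $\lambda\cdot g$ and its gradient vanish at $0$, the $C^2$-function

$$\zeta(w)=\psi(w)-(\lambda\cdot g)(\chi(w,0))$$

vanishes at $0$ together with its first two derivatives. Hence the $C^2$-norm of $\varphi(x/\rho)\zeta(\Pi x)$ tends to $0$ with $\rho$. Put $\mu_i=\lambda_i+\eta$ for $i\in K\setminus E$, and $\mu_i=\lambda_i$ otherwise. As $\mu_j=\lambda_j\neq0$, we can define $h_j$ by

$$(\mu\cdot h)(x)=(\lambda\cdot g)(x)+\varphi(x/\rho)\,\zeta(\Pi x).$$

Then $\|h-g\|_2$ can be made arbitrarily small. Moreover, $\nabla(\mu\cdot h)(0)=0$, and $(\mu\cdot h)(\chi(w,0))=\psi(w)$ for small $w$.

Consider the set

$$Z=\{x;\ h_i(x)=0,\ i\in E;\ h_i(x)\le0,\ i\in I\setminus E\}.$$

If $x=\chi(w,z)\in Z$ is close to $0$, then

$$\psi(w)-\tfrac\eta2|z|\le(\mu\cdot h)(x)\le-\eta|z| .$$

The first inequality holds because $\nabla(\mu\cdot h)(0)=0$, and the second because of the signs of the $\mu_i$ and $h_i(x)$. Thus $z=0$ and $\psi(w)=0$.

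Conversely, for large $l$, all $h_i$, $i\in I$, vanish at $x^l=\chi(u/l,0)$, and the other constraints are strictly satisfied there. So $x^l$ is feasible and isolated in $Z$. Whether or not $0\in I$, any feasible $x$ with $h_0(x)\le h_0(x^l)$ belongs to $Z$. Hence $x^l$ is a strict local solution.

Finally, replace $h$ by $g+\varphi\,(h-g)$. This changes nothing near $0$, and multiplies $\|h-g\|_2$ by at most a fixed constant. □

**Theorem 3.1.** Let $g$ be $C^2$, let $m\le n$, and let $x^0$ be feasible for $P(g)$. Put

$$N=4\binom{k}{\lfloor k/2\rfloor}.$$

The following statements are equivalent.

(i) The generalized semistrong condition (4) holds at $x^0$.

(ii) There are $\alpha,\delta,C>0$ and mappings $\xi_1,\dots,\xi_N:U_\delta\to R^n$, with $\xi_l(g)=x^0$, such that, for all $h,\tilde h\in U_\delta$,

$$X_\alpha(h)\subset\{\xi_1(h),\dots,\xi_N(h)\},\qquad |\xi_l(h)-\xi_l(\tilde h)|\le C\|h-\tilde h\|_0^{1/2}.$$

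(iii) There are $\alpha,\delta>0$ such that $X_\alpha(h)$ is finite for every $h\in U_\delta$.

(iv) For every smooth family $g^\epsilon$, there is $\alpha>0$ such that $X_\alpha(g^\epsilon)$ is finite for all small $\epsilon$.

**Proof.** Assume (i), and take $\alpha,\delta,C$ from Proposition 3.1. We consider only pairs $(h,x)$ with $h\in U_\delta$ and $|x-x^0|<\alpha$. There are finitely many combinations of an index set and a type. By Remark 2.1, we may reduce $\alpha$ and $\delta$ so that each combination occurring in a certificate of such a pair also occurs in a certificate of $(g,x^0)$. Each index set $J$ that occurs then has $\Lambda(J^+)\ne\emptyset$, and so contains $\{1,\dots,p\}\setminus I_0$.

The subsets of $I_0$ can be partitioned into $\binom{k}{\lfloor k/2\rfloor}$ chains for inclusion (Ref. 11). Fix a chain and a type. Let $\Gamma$ be the set of pairs $(h,x)$ having a certificate $(J,\lambda)$ of that type with $J\cap I_0$ in that chain. If $\Gamma$ is nonempty, it contains $(g,x^0)$; if it is empty, we replace it by $\{(g,x^0)\}$.

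Any two elements of $\Gamma$ satisfy (5), so $\Gamma$ is the graph of a Hölder continuous mapping on a subset of $U_\delta$. Extend each coordinate to $U_\delta$ by McShane's formula (Ref. 12),

$$\xi(h)_i=\inf\{x_i+C\|h-\tilde h\|_0^{1/2};\ (\tilde h,x)\in\Gamma\}.$$

The extension has Hölder constant at most $C\sqrt n$. By Proposition 2.1, the $N$ mappings so obtained cover $X_\alpha(h)$. This proves (ii).

Clearly (ii) implies (iii). Also (iii) implies (iv), since $\|g^\epsilon-g\|_2\to0$ for a smooth family.

Suppose that (i) fails. Take $h^\nu$ from Proposition 3.2 with $\|h^\nu-g\|_2\le2^{-\nu^2}$. Let $\beta$ be a $C^\infty$-function supported in $(3/4,5/4)$ with $\beta(1)=1$, and set

$$g^\epsilon=g+\sum_{\nu\ge1}\beta(2^\nu\epsilon)(h^\nu-g).$$

This series and all its derivatives in $\epsilon$ converge in the $C^2$-norm, uniformly in $\epsilon$. So $g^\epsilon$ is a smooth family. It equals $h^\nu$ at $\epsilon=2^{-\nu}$, and (iv) fails. □

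Along a smooth family, (ii) places the local minima on $N$ curves that are Hölder continuous in $\epsilon$ with exponent $1/2$. It remains to recognize the local minima on these branches, and to see that some exist.

Let $x$ be feasible for $P(h)$, with binding set $A$. A direction $d$ is *critical* if $\nabla h_i(x)'d=0$ for $i\in E$, and $\nabla h_i(x)'d\le0$ for $i\in A^+\setminus E$. The multipliers of $P(h)$ at $x$ are defined as in Section 1, with support in $A^+$. The classical sufficient condition (see Ref. 7) is that

$$\text{for each critical }d\ne0,\text{ some multiplier }\lambda\text{ at }x\text{ has }d'\nabla^2(\lambda\cdot h)(x)d>0.\tag{13}$$

**Corollary 3.1.** Assume (4), and take $\alpha,\delta$ from Theorem 3.1(ii).

(i) Let $h\in U_\delta$, and let $x$ be feasible for $P(h)$ with $|x-x^0|<\alpha$. Then $x$ is a local solution if and only if (13) holds.

(ii) Let $x^0$ be a local solution of $P(g)$. There are $\delta_1,\rho_1>0$ such that $X_\alpha(h)\ne\emptyset$ whenever $h\in U_{\delta_1}$ and $P(h)$ has a feasible point within distance $\rho_1$ of $x^0$. If the Mangasarian–Fromovitz condition also holds, then $1\le|X_\alpha(h)|\le N$ for all $h$ near $g$.

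**Proof.** (i) Suppose that $x$ is not a strict local solution. There are feasible $x^\nu\to x$, $x^\nu\ne x$, with $h_0(x^\nu)\le h_0(x)$. Any limit $d$ of $(x^\nu-x)/|x^\nu-x|$ is critical. For each multiplier, $(\lambda\cdot h)(x^\nu)\le(\lambda\cdot h)(x)$, so $d$ violates (13). Thus (13) implies strict local optimality.

Conversely, let $x$ be a local solution at which a unit critical direction $d$ violates (13). By Farkas' lemma, there is $w$ such that $\nabla h_i(x)'w+d'\nabla^2h_i(x)d$ is zero for $i\in E$ and nonpositive for $i\in A^+\setminus E$. Put

$$s_\nu=4^{-\nu},\qquad x^\nu=x+s_\nu d+\tfrac12s_\nu^2w .$$

By Taylor's formula, there are $c^\nu\in R^{p+1}$, $c^\nu=o(s_\nu^2)$, such that $x^\nu$ is feasible for $P(h-c^\nu)$ and $h_0(x^\nu)-c_0^\nu<h_0(x)$. For large $\nu$, the closed balls $B_\nu$ of center $x^\nu$ and radius $s_\nu/4$ are disjoint. Set

$$\tilde h(z)=h(z)-\sum_{\nu\ge\nu_0}c^\nu\varphi\big(4(z-x^\nu)/s_\nu\big).$$

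The terms have disjoint supports, and their $C^2$-norms tend to $0$. So $\tilde h$ is $C^2$ and belongs to $U_\delta$ for large $\nu_0$.

On the boundary of $B_\nu$ we have $\tilde h=h$, so for large $\nu$ the feasible points there have cost at least $h_0(x)$. The center is feasible for $P(\tilde h)$ and has smaller cost. Each such $B_\nu$ therefore contains a local solution of $P(\tilde h)$. This contradicts the finiteness of $X_\alpha(\tilde h)$.

(ii) By (i) and its proof, $x^0$ is a strict local solution, and the usual persistence argument applies (compare Ref. 6). Choose $\rho<\alpha$ such that $g_0>0$ at the feasible points of the sphere $|x-x^0|=\rho$. By compactness, there is $\gamma>0$ such that, for $h$ near $g$, we have $h_0\ge\gamma$ at the points of this sphere that are feasible for $P(h)$.

For small $\rho_1<\rho$ and small $\delta_1$, we also have $h_0<\gamma$ on the ball of radius $\rho_1$. If that ball contains a feasible point, the minimum of $h_0$ over the feasible part of the closed ball of radius $\rho$ is attained in the open ball. Under the Mangasarian–Fromovitz condition, the distance from $x^0$ to the feasible set of $P(h)$ tends to $0$ as $h\to g$, by Robinson's stability theorem (Ref. 13). □

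The proof of Theorem 3.1 bounds the number of all certified points, and not only that of the local solutions. The local minima can thus be listed, in principle, as follows.

*Step 1.* Check (4) by means of Remark 2.2.

*Step 2.* For $h$ near $g$, find the feasible points near $x^0$ that have a certificate. There are at most $N$ of them.

*Step 3.* Retain those that satisfy (13).

## 4. Examples

In all the examples, $m=0$ and $x^0=0$, and the Mangasarian–Fromovitz condition holds.

**Example 4.1.** The semistrong condition, imposed on every multiplier, does not ensure finiteness. Let $a(x)=x_1+2x_2$ and $b(x)=2x_1+x_2$, and consider

$$\min x_3,\quad\text{s.t. }(a(x)-\epsilon)\,b(x)\le x_3,\quad (a(x)-\epsilon)(b(x)-3\epsilon)\le x_3,\quad x_1\ge0,\quad x_2\ge0 .$$

For $\epsilon=0$, the first two constraints coincide and the origin is the unique solution. The multipliers satisfy $\lambda_0=\lambda_1+\lambda_2$ and $\lambda_3=\lambda_4=0$, and

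$$d'H(\lambda)d=2\lambda_0\,a(d)\,b(d).$$

This form is indefinite on the plane $d_3=0$ and positive on its two coordinate axes. By the argument of Remark 2.3, every multiplier satisfies the semistrong condition.

However, (4) fails for $I=\{0,1,2\}$ and $L=R(2,-1,0)'$. Indeed, for $\epsilon>0$, every point of the segment

$$a(x)=\epsilon,\qquad x_1,x_2\ge0,\qquad x_3=0$$

is a local solution. Near this segment, $b(x)>0>b(x)-3\epsilon$, so the first two constraints force $x_3\ge0$.

**Example 4.2.** The exponent $1/2$ cannot be increased. Consider

$$\min x_2,\quad\text{s.t. }x_1^2\le x_2,\quad \epsilon-x_1^2\le x_2 .$$

For $\epsilon=0$, the origin is the unique solution. The only sets with $|I|\le2$ and $\Lambda(I)\ne\emptyset$ are $\{0,1\}$ and $\{0,2\}$. For both, $T(I)$ is the first coordinate axis, on which $d'H(\lambda)d=\pm2\lambda_0d_1^2$. So (4) holds. For $\epsilon>0$, the local solutions are

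$$\big(\pm\sqrt{\epsilon/2},\ \epsilon/2\big)'.$$

Neither Theorem 1.1 nor Theorem 1.2 applies. The multiplier $(2,1,1)$ has zero Hessian, so the restriction $|I|\le n$ cannot be omitted from Definition 1.1.

**Example 4.3.** The number $N$ is optimal within a factor 8. Let $k\ge3$ and $q=\lfloor(k-1)/2\rfloor$. Take $k$ hyperplanes $a_i'y=b_i$ in general position in $R^q$. They determine $\binom{k-1}{q}$ bounded cells (Ref. 14). With $x=(y,z)\in R^{q+1}$ and $\eta>0$, consider

$$\min z,\quad\text{s.t. }-(a_i'y-\epsilon b_i)^2-\eta|y|^2\le z,\qquad i=1,\dots,k.\tag{14}$$

For $\epsilon=0$, the multipliers are the nonzero $\lambda\ge0$ with $\lambda_0=\sum_{i\ge1}\lambda_i$, and $|I_0|=k$. If $\lambda\in\Lambda(I)$, then $H(\lambda)$ is negative definite on $T(I)=\{z=0\}$. There is no pseudo-optimal triple, so (4) holds.

Problem (14) amounts to minimizing

$$F_\epsilon(y)=-\min_i(a_i'y-\epsilon b_i)^2-\eta|y|^2 .$$

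For $\epsilon=1$, the first term is zero on the boundary of each bounded cell and negative inside. For small $\eta$, the function $F_1$ therefore has a local minimum inside each bounded cell. Since $F_\epsilon(\epsilon y)=\epsilon^2F_1(y)$, the number of local solutions tending to $0$ as $\epsilon\downarrow0$ is at least

$$\binom{k-1}{q}\ge\frac12\binom{k}{\lfloor k/2\rfloor}=\frac N8 .$$

In (14), the origin is a stationary point of the unperturbed problem, but not a local solution. It becomes the unique solution if we add the $q+1$ constraints

$$y_j-M\epsilon\le z,\quad j=1,\dots,q,\qquad -\sum_jy_j-M\epsilon\le z .$$

A multiplier that involves one of these constraints involves all of them, and so has at least $q+2>n$ nonzero components. Hence (4) still holds. For large $M$ and small $\epsilon>0$, the new constraints are not binding at the local solutions found above.

Exponentially many branches can therefore issue from a strict solution. Since this construction increases $|I_0|$, we do not claim that $N$ has the optimal order when $x^0$ is required to be a local solution.
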